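\documentclass[english]{article}
\usepackage{geometry,amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\var}{{\rm var}}
\newcommand{\dd}{{\rm d}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{How many moments does a correlated pseudo-marginal chain need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a pseudo-marginal Markov chain with a variance bounding marginal chain, uniformly bounded second moments of the noise give every $L^2$ function of the primary variable a finite asymptotic variance. We determine what replaces the exponent $2$ when the noise is a function of a Gaussian vector that is updated autoregressively with correlation $\theta\in(0,1)$. Uniform bounds on the moments of orders $p\ge2$ and $-q\le0$ guarantee that the same $L^2$ functions of the primary variable have finite asymptotic variance under the chain and under its marginal chain if and only if $2/p+\theta^2/(1+q-\theta^2)\le1$, with strict inequality when $q=0$. Thus second moments alone give no guarantee for any $\theta>0$, and bounded noise gives none for $\theta\ge1/\sqrt2$. In the other direction, finite asymptotic variance for one non-trivial indicator function forces a moment of order $2(1-\theta^2)$ if $\theta\le1/2$, and of order $(1+\theta)/(2\theta)$ if $\theta\ge1/2$. These orders are optimal. We also find the critical sufficient order when the noise is the same function of the Gaussian vector at every state.
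\end{abstract}

\section{Introduction}

Let $\Pi$ be a Markov kernel that is reversible with respect to a probability measure $\mu$, and let $(\Phi_n)_{n\ge1}$ be the corresponding stationary chain. For $f$ in the space $L_0^2(\mu)$ of centred, square-integrable functions, the accuracy of ergodic averages is measured by
\[
\var(f,\Pi):=\lim_{n\to\infty}\frac1n\var\Big\{\sum_{i=1}^nf(\Phi_i)\Big\}\in[0,\infty].
\]
For an irreducible, aperiodic chain on a Polish space, this is finite exactly when a $\sqrt n$ central limit theorem holds \citep{KV,BRZ}. The kernel is variance bounding when it is finite for every $f\in L_0^2(\mu)$ \citep{RR}.

A pseudo-marginal chain \citep{Be,AR} imitates a Metropolis--Hastings chain, called the marginal chain, whose target density cannot be evaluated. The density at the primary variable $x$ is replaced by its product with a non-negative noise variable of mean one. Suppose the marginal chain is variance bounding. If the noise is uniformly bounded, so is the pseudo-marginal chain \citep{AV}. \citet[Theorem~3]{DL} used jump chains to show that uniformly bounded second moments already give finite asymptotic variance for all $L^2$ functions of $x$. The exponent $2$ cannot be lowered, as they showed for independent proposals and \citet{Sh} showed more generally. Averaging a fixed number of estimates does not help \citep{STL}. Moments of the noise also control rates of convergence \citep{ALPW}.

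In these results the noise is drawn afresh at each iteration. The correlated pseudo-marginal method \citep{DDP,DLKS} instead writes the noise as a function $W_x(z)$ of a standard Gaussian vector, and proposes $z'=\theta z+\sqrt{1-\theta^2}\,\xi$ with $\xi$ standard Gaussian. \citet{DDP} analyse it in a large-data regime. The work closest to ours is that of \citet[Sections~3.5 and~5.2]{Sh}. He bounds asymptotic variances for exchangeable, state-independent noise, and gives a Pareto-type example in which correlation makes infinite asymptotic variances finite.

This paper asks what becomes of the exponent $2$ when $\theta>0$. How far can correlation lower it, and can correlation raise it? We find that it splits into three exponents.

The first is necessary. For any marginal chain and any noise, if one non-trivial indicator function of $x$ has finite asymptotic variance, then for almost every $x$ the noise has a finite moment of order
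\begin{equation}\label{eq:pstar}
p_*(\theta):=\begin{cases}2(1-\theta^2),&\theta\le1/2,\\ (1+\theta)/(2\theta),&\theta\ge1/2.\end{cases}
\end{equation}
No higher moment is forced (Theorem~\ref{thm:nec} and Example~\ref{ex:gauss}).

The other two are sufficient, and both exceed $2$. A uniform bound on $p$th moments guarantees that finite asymptotic variances are inherited from the marginal chain if and only if
\[
\theta<1/\sqrt2\qquad\text{and}\qquad p>\frac{2(1-\theta^2)}{1-2\theta^2}.
\]
So the theorem of Deligiannidis and Lee fails for every positive correlation. For $\theta\ge1/\sqrt2$ even a noise with values in $\{0,2\}$ can make the asymptotic variance of every non-constant function of $x$ infinite. Negative moments, which are not needed when $\theta=0$, restore the guarantee. Theorem~\ref{thm:gen} gives the exact trade-off, with constants that do not depend on the dimension of $z$. If the function $W_x$ does not depend on $x$, the critical sufficient order is finite for every $\theta$, and Theorem~\ref{thm:common} identifies it. At $\theta=1/2$, without negative moments, the necessary order is $3/2$, and the critical sufficient order is $5/2$ for state-independent noise and $3$ in general.

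These are statements about all noises with given moments, at a fixed $\theta$. They do not say that correlation is typically harmful. The proofs combine the holding-time bound and the factorized acceptance probability used by \citet{DPDK} and \citet{DL} with two Gaussian inequalities. Hypercontractivity limits the benefit of correlation, and reverse hypercontractivity limits the harm.

The following notation is used throughout. We write $\mu(f)=\int f\,\dd\mu$, and $\wedge$, $\vee$ for minimum and maximum. The standard Gaussian measure on $\mathbb R^d$, $d<\infty$, is $\gamma$. For $h\ge0$ and real $s\ne0$ we put $\|h\|_s:=\gamma(h^s)^{1/s}$, and $\|h\|_\infty$ is the essential supremum. Positive, finite constants $c,C$ may change from line to line. The Dirichlet form of $\Pi$ is $\mathcal E_\Pi(g):=\frac12\int\mu(\dd x)\Pi(x,\dd y)[g(y)-g(x)]^2$. For $f\in L_0^2(\mu)$ we use the variational formula \citep{CPS}
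\begin{equation}\label{eq:var}
v(f,\Pi):=\var(f,\Pi)+\mu(f^2)=2\sup_g\{2\mu(fg)-\mathcal E_\Pi(g)\},
\end{equation}
in which, by density, $g$ may be restricted to bounded functions.

\section{Relationship between the correlated and marginal chains}

\subsection{Comparison of asymptotic variances}

Let $\bar P$ be the Metropolis--Hastings kernel on $\mathsf X$ with target $\bar\pi$, proposal $\bar Q$ and acceptance probability $1\wedge\bar r$, where
\[
\bar r(x,y):=\frac{\bar\pi(\dd y)\bar Q(y,\dd x)}{\bar\pi(\dd x)\bar Q(x,\dd y)}.
\]
As in \citet{Ti}, $\bar r$ is zero off the set on which the two measures are equivalent. Hence
\begin{equation}\label{eq:rev}
\bar\pi(\dd x)\bar Q(x,\dd y)\bar r(x,y)\le\bar\pi(\dd y)\bar Q(y,\dd x).
\end{equation}

Fix $\theta\in(0,1)$, and let $\sigma^2:=1-\theta^2$ and $K(z,\cdot):=N(\theta z,\sigma^2I_d)$. The measure $\Gamma(\dd z,\dd z'):=\gamma(\dd z)K(z,\dd z')$ is symmetric. A \emph{noise} is a measurable map $(x,z)\mapsto W_x(z)\in[0,\infty)$ with $\gamma(W_x)=1$ for all $x$. The correlated pseudo-marginal kernel $P$ is the Metropolis--Hastings kernel with target
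\[
\pi(\dd x,\dd z):=\bar\pi(\dd x)W_x(z)\gamma(\dd z)
\]
and proposal $\bar Q(x,\dd y)K(z,\dd z')$. Its probability of accepting a move from $(x,z)$ is
\[
\varrho(x,z):=\int\bar Q(x,\dd y)K(z,\dd z')\Big\{1\wedge\frac{\bar r(x,y)W_y(z')}{W_x(z)}\Big\}.
\]
The mean holding time given $x$ is $\tau(x):=\gamma(W_x/\varrho(x,\cdot))$. Here and below, a ratio is zero where its numerator vanishes. Functions of $x$ are also regarded as functions of $(x,z)$.

For non-negative $V,W\in L^1(\gamma)$ and bounded $a,b$, define
\[
J_{V,W}(a,b):=\int\Gamma(\dd z,\dd z')\{V(z)\wedge W(z')\}[a(z)-b(z')]^2.
\]
The first part of the next lemma is a form of the holding-time condition in \citet[Proposition~2]{DPDK} and \citet[Theorem~1]{DL}. The last part reduces upper bounds to an inequality that does not involve the marginal chain.

\begin{lem}\label{lem:comp}
\begin{enumerate}
\item For $f\in L_0^2(\pi)$, $v(f,P)\ge\pi(f^2/\varrho)$. In particular $v(f,P)\ge\bar\pi(f^2\tau)$ for $f\in L_0^2(\bar\pi)$.
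\item For $f\in L_0^2(\bar\pi)$, $v(f,P)\ge v(f,\bar P)$.
\item Suppose that for all $x,y$ in a set of full $\bar\pi$-measure and all bounded $a,b$,
\begin{equation}\label{eq:edge}
[\gamma(W_xa)-\gamma(W_yb)]^2\le C_0J_{W_x,W_y}(a,b).
\end{equation}
Then $v(f,P)\le C_0v(f,\bar P)$ for all $f\in L_0^2(\bar\pi)$.
\end{enumerate}
\end{lem}

\begin{proof}
Writing $g_x:=g(x,\cdot)$, we have
\[
\mathcal E_P(g)=\frac12\int\bar\pi(\dd x)\bar Q(x,\dd y)\Gamma(\dd z,\dd z')\{W_x(z)\wedge\bar r(x,y)W_y(z')\}[g_x(z)-g_y(z')]^2.
\]
Reversibility gives $\mathcal E_P(g)\le2\pi(\varrho g^2)$. The first part follows by inserting bounded truncations of $f/(2\varrho)$ in (\ref{eq:var}).

By Jensen's inequality, the term in braces has $\Gamma$-integral at most $1\wedge\bar r(x,y)$. So $\mathcal E_P(g)\le\mathcal E_{\bar P}(g)$ when $g$ depends only on $x$, which gives the second part.

For the third, put $\bar g(x):=\gamma(W_xg_x)$. Since $u\wedge(ru')\ge(1\wedge r)(u\wedge u')$,
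\[
\mathcal E_P(g)\ge\frac12\int\bar\pi(\dd x)\bar Q(x,\dd y)\{1\wedge\bar r(x,y)\}J_{W_x,W_y}(g_x,g_y)\ge\mathcal E_{\bar P}(\bar g)/C_0.
\]
As $\pi(fg)=\bar\pi(f\bar g)$, the claim follows from (\ref{eq:var}) on rescaling $\bar g$ by $C_0$.
\end{proof}

\subsection{Gaussian inequalities}

We use three standard facts about $K$, all valid in every dimension. Hypercontractivity \citep{Ne} states that for $F,G\ge0$,
\begin{equation}\label{eq:nelson}
\gamma(F\cdot KG)\le\|F\|_s\|G\|_t\qquad\text{if }s,t>1\text{ and }(s-1)(t-1)\ge\theta^2.
\end{equation}
Reverse hypercontractivity (\citealp{Bo}; see also \citealp{MOS}) states that for $h\ge0$ and non-zero $s,t$,
\begin{equation}\label{eq:borell}
\|Kh\|_t\ge\|h\|_s\qquad\text{if }t\le s<1\text{ and }\theta^2(1-t)\le1-s.
\end{equation}
Finally, $K$ is a positive semidefinite operator on $L^2(\gamma)$, with norm $\theta$ on $L_0^2(\gamma)$. Minimizing over $a$ therefore gives
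\begin{equation}\label{eq:gap}
\int\Gamma(\dd z,\dd z')[a(z)-b(z')]^2\ge\gamma(b^2)-\gamma((Kb)^2)\ge\sigma^2\var_\gamma(b).
\end{equation}

The density of $K(z,\cdot)$ with respect to $\gamma$ is
\[
k(z,z')=\sigma^{-d}\exp\Big\{-\frac{\theta^2|z|^2-2\theta z\cdot z'+\theta^2|z'|^2}{2\sigma^2}\Big\}.
\]
For $\ell>\theta^2-1$ we define
\[
m_\ell:=\frac{1+\ell-\theta^2}{\theta^2},
\]
and note that $m_\ell>\ell\vee0$. When $d=1$ and $\ell>0$, a Gaussian integral shows that
\begin{equation}\label{eq:wl}
w_\ell(z):=e^{-z^2/(2\ell)}\qquad\text{satisfies}\qquad Kw_\ell(z)=c\,e^{-z^2/(2m_\ell)}.
\end{equation}

\begin{lem}\label{lem:gauss}
Let $\ell>\theta^2-1$ be non-zero, and let $0\le h\le1$ satisfy $\|h\|_{-\ell}>0$.
\begin{enumerate}
\item $\|1/Kh\|_{m_\ell}\le1/\|h\|_{-\ell}$.
\item If $2/p+1/m_\ell\le1$ and $V\ge0$, then $\gamma(V(1\vee V)/Kh)\le\|1\vee V\|_p^2/\|h\|_{-\ell}$.
\item $Kh(z)\ge c\,\|h\|_{-\ell}\,e^{-|z|^2/(2m_\ell)}$, where $c$ depends only on $d,\theta,\ell$.
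\end{enumerate}
\end{lem}

\begin{proof}
The first part is (\ref{eq:borell}) with $s=-\ell$ and $t=-m_\ell$. The second follows from it by H\"older's inequality. For the third, the reverse H\"older inequality gives $Kh(z)\ge\|h\|_{-\ell}\|k(z,\cdot)\|_s$ with $s=\ell/(1+\ell)$. The integral defining the last norm converges because $\sigma^2+s\theta^2=1-\theta^2/(1+\ell)>0$. Completing the square gives $\|k(z,\cdot)\|_s=c\,e^{-|z|^2/(2m_\ell)}$.
\end{proof}

\section{A necessary moment}

The result of this section needs no assumption on the marginal chain or on the noise.

\begin{thm}\label{thm:nec}
With $p_*=p_*(\theta)$ as in (\ref{eq:pstar}),
\begin{equation}\label{eq:nec}
\int\bar\pi(\dd x)\|W_x\|_{p_*}\le\pi(1/\varrho).
\end{equation}
The left-hand side is therefore finite if $\var(\one_A-\bar\pi(A),P)<\infty$ for some $A\subset\mathsf X$ with $0<\bar\pi(A)<1$.
\end{thm}

\begin{proof}
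The second claim follows from (\ref{eq:nec}) and Lemma~\ref{lem:comp}, since $|\one_A-\bar\pi(A)|$ is bounded away from zero.

To prove (\ref{eq:nec}), assume that $T:=\pi(1/\varrho)=\bar\pi(\tau)$ is finite. The function $L(p):=\int\bar\pi(\dd x)\|W_x\|_p\in[1,\infty]$ is non-decreasing, and is left-continuous by monotone convergence. Also $L(1)=1\le T$. It is thus enough to show that if $1\le p<p_*$ and $L(p)\le T$, then $L(p')\le T$ for some $p'>p$.

Set
\[
\lambda:=1\wedge(p-\tfrac12),\qquad s:=\frac{p'}{2p'-1-\lambda},\qquad t:=\frac p\lambda.
\]
At $p'=p$ we have $s,t>1$, and $(s-1)(t-1)$ equals $(2p-1)^{-2}$ for $p\le3/2$ and $1-p/2$ for $p\ge3/2$. This function of $p$ is strictly decreasing and equals $\theta^2$ at $p_*$. Hence we can fix $p'>p$ for which $s,t$ satisfy the conditions of (\ref{eq:nelson}).

Let $G(x):=\int\bar Q(x,\dd y)\bar r(x,y)\|W_y\|_p$, so that $\bar\pi(G)\le L(p)$ by (\ref{eq:rev}). Fix $x$ with $\tau(x)$ and $G(x)$ finite, and let $U:=W_x\wedge n$. From $1\wedge u\le u^\lambda$ we get, where $W_x(z)>0$,
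\[
\varrho(x,z)\le U(z)^{-\lambda}\int\bar Q(x,\dd y)\bar r(x,y)^\lambda K(W_y^\lambda)(z).
\]
The Cauchy--Schwarz inequality, (\ref{eq:nelson}) and Jensen's inequality give in turn
\begin{align*}
\|U\|_{p'}^{2p'}&\le\tau(x)\,\gamma\big(U^{2p'-1}\varrho(x,\cdot)\big)\\
&\le\tau(x)\|U\|_{p'}^{2p'-1-\lambda}\int\bar Q(x,\dd y)\{\bar r(x,y)\|W_y\|_p\}^\lambda
\le\tau(x)\|U\|_{p'}^{2p'-1-\lambda}G(x)^\lambda.
\end{align*}
Since $0<\|U\|_{p'}\le n$, we may cancel and let $n\to\infty$ to obtain $\|W_x\|_{p'}^{1+\lambda}\le\tau(x)G(x)^\lambda$. By H\"older's inequality, $L(p')\le T^{1/(1+\lambda)}L(p)^{\lambda/(1+\lambda)}\le T$.
\end{proof}

\section{Sufficient moments}

For $p\in[2,\infty]$ and $q\in[0,\infty)$, let $M_{p,q}$ be the $\bar\pi$-essential supremum of $\|W_x\|_p\vee\|1/W_x\|_q$. When $q=0$ the second norm is omitted, so the noise may vanish. We call $(p,q)$ \emph{admissible} if
\begin{equation}\label{eq:adm}
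\frac2p+\frac1{m_q}=\frac2p+\frac{\theta^2}{1+q-\theta^2}\le1,\qquad\text{with strict inequality when }q=0.
\end{equation}

\subsection{State-independent noise}

In this subsection $W_x=W$ for all $x$. This is stronger than asking that the law of the noise be independent of $x$. Define
\[
D(z):=\int K(z,\dd z')\{W(z)\wedge W(z')\},\qquad H(W):=\gamma(W^2/D).
\]
When $\mathsf X$ is a single point, $H(W)=\pi(1/\varrho)$. So (\ref{eq:nec}) contains the inequality
\begin{equation}\label{eq:H}
\|W\|_{p_*}\le H(W).
\end{equation}

The number $H(W)$ decides which asymptotic variances are finite. The upper bound below is the analogue of a bound of \citet{DPDK} for $\theta=0$, and the positivity argument is that of \citet{RU}.

\begin{prop}\label{prop:H}
Let $W_x=W$ for all $x$, and let $f\in L_0^2(\bar\pi)$ be non-zero. Then $\var(f,P)<\infty$ if and only if $\var(f,\bar P)<\infty$ and $H(W)<\infty$. Moreover $v(f,P)\le2H(W)v(f,\bar P)$.
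\end{prop}

\begin{proof}
Let $R(x):=\int\bar Q(x,\dd y)\{1\vee\bar r(x,y)\}$, so that $\bar\pi(R)\le2$ by (\ref{eq:rev}). We have $\varrho(x,z)\le R(x)D(z)/W(z)$, and hence $\tau\ge H(W)/R$. Necessity follows from the first two parts of Lemma~\ref{lem:comp}.

Now consider the symmetric bilinear form
\[
B(a,b):=\int\Gamma(\dd z,\dd z')\{W(z)\wedge W(z')\}a(z)b(z')=\int_0^\infty\gamma\big(a\one_{\{W>t\}}K(b\one_{\{W>t\}})\big)\,\dd t.
\]
It is positive semidefinite because $K$ is. Thus $4B(a,b)\le B(a+b,a+b)\le\gamma(D(a+b)^2)$, and
\[
J_{W,W}(a,b)=\gamma(D(a^2+b^2))-2B(a,b)\ge\tfrac12\gamma(D(a-b)^2).
\]
By the Cauchy--Schwarz inequality, (\ref{eq:edge}) holds with $C_0=2H(W)$.
\end{proof}

The next example shows that $p_*$ cannot be increased in Theorem~\ref{thm:nec}.

\begin{example}\label{ex:gauss}
Let $d=1$, $\alpha>1$ and $W(z)\propto e^{z^2/(2\alpha)}$. This is the importance weight of $N(0,\alpha/(\alpha-1))$ relative to $\gamma$, and $\|W\|_p<\infty$ exactly when $p<\alpha$. We claim that $H(W)<\infty$ if and only if $\alpha>p_*(\theta)$.

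Necessity follows from (\ref{eq:H}). For sufficiency put $\eta:=1\wedge2\theta$ and, by symmetry, take $z\ge0$. Restricting the integral that defines $D(z)$ to $[\eta z,\eta z+1]$ gives
\[
\frac{W(z)^2}{D(z)}e^{-z^2/2}\le C\exp\Big\{\frac{z^2}2\Big[\frac{2-\eta^2}\alpha-1+\frac{(\eta-\theta)^2}{\sigma^2}\Big]+Cz\Big\}.
\]
Both for $\eta=2\theta$ and for $\eta=1$, the square bracket is negative exactly when $\alpha>p_*(\theta)$.
\end{example}

Less regular noise needs more moments. Write $A_\theta:=(1+\theta)/(2\theta)$ and, with $2/0:=\infty$,
\[
p^\circ(\theta,q):=2+\min\Big\{\frac{A_\theta}{m_q},\frac2{(m_q-1)_+}\Big\}.
\]
In particular,
\[
p^\circ(\theta,0)=\begin{cases}2(1-\theta^2)/(1-2\theta^2),&\theta\le1-1/\sqrt2,\\ 2+\theta/\{2(1-\theta)\},&\theta\ge1-1/\sqrt2.\end{cases}
\]

\begin{thm}\label{thm:common}
Let $p\in[2,\infty]$ and $q\in[0,\infty)$, and consider noise with $W_x=W$ for all $x$.
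\begin{enumerate}
\item If $p>p^\circ(\theta,q)$ and $M_{p,q}<\infty$, then $H(W)<\infty$.
\item If $p<p^\circ(\theta,q)$, there is such a noise with $d=1$, $M_{p,q}<\infty$ and $H(W)=\infty$. For this noise, $\var(f,P)=\infty$ for every marginal chain and every non-zero $f\in L_0^2(\bar\pi)$.
\end{enumerate}
\end{thm}

The theorem makes no claim at $p=p^\circ(\theta,q)$. Its proof weighs two ways of leaving a point where $W$ is large: a move towards the centre of $\gamma$, and a move to a nearby point where $W$ is comparable. For the second we use the following consequence of the formula for $k$. If $z$ and $z'$ lie within distance $\sqrt d$ of a point $z_0$, then
\begin{equation}\label{eq:diag}
\Big|\log k(z,z')-\frac{|z_0|^2}{2A_\theta}\Big|\le C(1+|z_0|).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:common}, part 1]
Take $\ell=q$ if $q>0$, and take $\ell<0$ sufficiently close to zero if $q=0$. In both cases $h:=1\wedge W$ has $\|h\|_{-\ell}>0$. Since $D\ge h\,Kh$,
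\[
W^2/D\le W(1\vee W)/Kh.
\]
If $p>2+2/(m_q-1)_+$, then $2/p+1/m_\ell\le1$, and the second part of Lemma~\ref{lem:gauss} gives $H(W)<\infty$.

Otherwise $p>2+A_\theta/m_q$, and we choose a finite $A>A_\theta$ with $2+A/m_\ell\le p$. On the set $E:=\{z:e^{|z|^2/2}\le(1\vee W(z))^A\}$, the third part of Lemma~\ref{lem:gauss} gives $W^2/D\le C(1\vee W)^{2+A/m_\ell}$, which is integrable.

Outside $E$ we have $W(z)<e^{|z|^2/(2A)}$. Partition $\mathbb R^d$ into unit cubes $S$ with centres $z_S$. Let $k_S:=\inf_{S\times S}k$ and $S_n:=S\cap\{2^n\le W<2^{n+1}\}$ for $n\in\mathbb Z$. On $S_n$ we have $D\ge2^nk_S\gamma(S_n)$, so
\[
\gamma(\one_{S_n}W^2/D)\le2^{n+2}/k_S.
\]
The set $S_n$ can meet the complement of $E$ only if $2^n\le\sup_Se^{|z|^2/(2A)}$. Summing over these $n$ and using (\ref{eq:diag}),
\[
\gamma(\one_{S\setminus E}W^2/D)\le C\exp\Big\{\Big(\frac1A-\frac1{A_\theta}\Big)\frac{|z_S|^2}2+C|z_S|\Big\}.
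\]
This is summable over $S$ because $A>A_\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:common}, part 2]
By continuity, choose $p'>p$ and $\ell>q$ with $p'<p^\circ(\theta,\ell)$. This inequality says that $m_\ell(p'-2)<A_\theta\wedge p'$, so we may fix $A$ with
\[
m_\ell(p'-2)<A<A_\theta\wedge p'.
\]
We choose points $z_n\ge z_{n-1}+2$ inductively, starting from a large $z_1$, and put $t_n:=e^{z_n^2/(2A)}$ and $\delta_n:=t_n^{-p'}$. Since $p'>A$, for large $z_n$ there is an interval $I_n\subset[z_n,z_n+1]$ with $\gamma(I_n)=\delta_n$. For $n\ge2$ we also take $z_n$ so large that
\[
\sum_{j<n}t_jK(z,I_j)\le e^{-z^2/(2m_\ell)}\quad(z\ge z_n),\qquad K(z,[z_n,\infty))\le\delta_{n-1}\quad(z\in I_{n-1}).
\]
The first requirement can be met because $K(z,I_j)\le C_je^{-z^2/(2m_0)+C_jz}$ for $z\ge0$, and $m_0<m_\ell$.

Let $W:=w_\ell+\sum_nt_n\one_{I_n}$. Then $\|W\|_p<\infty$ since $p<p'$, and $\|1/W\|_q<\infty$ if $q>0$ since $q<\ell$. As $H$ is homogeneous, normalizing $W$ does not affect its finiteness. For $z\in I_n$ we have $t_n\le W(z)\le2t_n$, and so
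\[
W(z)\wedge W\le w_\ell+\sum_{j<n}t_j\one_{I_j}+2t_n\one_{I_n\cup[z_{n+1},\infty)}.
\]
Apply $K$ and use (\ref{eq:wl}), (\ref{eq:diag}) and the choice of the $z_j$. This gives
\[
D(z)\le Ct_n^{-A/m_\ell}+Ct_n\delta_n\,e^{z_n^2/(2A_\theta)+Cz_n},\qquad z\in I_n,
\]
with $C$ independent of $n$. Therefore
\[
H(W)\ge\frac{t_n^2\delta_n}{\sup_{I_n}D}\ge c\min\Big\{t_n^{2-p'+A/m_\ell},\ \exp\Big[\Big(\frac1A-\frac1{A_\theta}\Big)\frac{z_n^2}2-Cz_n\Big]\Big\}\longrightarrow\infty.
\]
Proposition~\ref{prop:H} gives the last assertion.
\end{proof}

\subsection{General case}

When $W_x$ varies with $x$, the second way of leaving a point may be unavailable, because $W_y$ can be small where $W_x$ is large. Admissibility is then the exact condition, including on its boundary.

\begin{thm}\label{thm:gen}
Let $p\in[2,\infty]$ and $q\in[0,\infty)$.
\begin{enumerate}
\item If $(p,q)$ is admissible and $M_{p,q}<\infty$, then
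\[
v(f,\bar P)\le v(f,P)\le C\,v(f,\bar P),\qquad f\in L_0^2(\bar\pi),
\]
where $C$ depends only on $\theta,p,q$ and $M_{p,q}$. In particular, if $\bar P$ is variance bounding, then $\var(f,P)<\infty$ for all $f\in L_0^2(\bar\pi)$.
\item If $(p,q)$ is not admissible, there are a uniformly ergodic marginal chain on two points and a noise with $d=1$, having the same law at both points, such that $M_{p,q}<\infty$ and $\var(f,P)=\infty$ for every non-zero $f\in L_0^2(\bar\pi)$.
\end{enumerate}
\end{thm}

No pair $(2,q)$ is admissible, and $(\infty,0)$ is admissible exactly when $\theta<1/\sqrt2$. A pair is admissible for all $\theta\in(0,1)$ exactly when $q>0$ and $2/p+1/q\le1$. For instance, log-normal noise with uniformly bounded variance satisfies the hypothesis of the first part for every $\theta$, however it depends on $x$ and $z$.

The first part rests on two lemmas. In both, $(p,q)$ is admissible and $V,W\ge0$ satisfy $\gamma(V)=\gamma(W)=1$ and $\|V\|_p,\|W\|_p\le M$. If $q>0$ they also satisfy $\|1/V\|_q,\|1/W\|_q\le M$. Constants depend only on $\theta,p,q,M$.

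\begin{lem}\label{lem:one}
If $a,b\ge0$ are bounded and $\gamma(W\one_{\{b=0\}})\ge1/2$, then $\gamma(Va)^2\le CJ_{V,W}(a,b)$.
\end{lem}

\begin{proof}
By scaling, it suffices to show that $J_{V,W}(a,b)\le1$ implies $\gamma(Va)\le C$. Let $h:=1\wedge W$ and
\[
e(z):=\int K(z,\dd z')h(z')[a(z)-b(z')]^2.
\]
Since $(1\wedge V(z))h(z')\le V(z)\wedge W(z')$, we have $\gamma((1\wedge V)e)\le1$. Writing $W=h(1\vee W)$ and using the Cauchy--Schwarz inequality and $h^2\le h$ gives
\begin{equation}\label{eq:mass}
\gamma(\{b=0\})\ge\gamma(h\one_{\{b=0\}})\ge\frac1{4\|1\vee W\|_2^2}\ge c.
\end{equation}
For any positive function $\varphi$ and any set $E$, the Cauchy--Schwarz inequality also gives
\begin{equation}\label{eq:cs}
\gamma(\one_EVa)^2\le\gamma\big(\one_E(1\wedge V)a^2\varphi\big)\,\gamma\big(V(1\vee V)/\varphi\big).
\end{equation}

Suppose first that $q=0$. Since (\ref{eq:adm}) is strict, there is $\ell\in(\theta^2-1,0)$ with $2/p+1/m_\ell\le1$. Let $g:=h\one_{\{b=0\}}$ and $\varphi:=Kg$, so that $a^2\varphi\le e$. As $0\le g\le1$ and $0<-\ell<1$, (\ref{eq:mass}) gives $\|g\|_{-\ell}\ge\gamma(g)^{-1/\ell}\ge c$. The result follows from (\ref{eq:cs}) with $E=\mathbb R^d$ and the second part of Lemma~\ref{lem:gauss}.

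Suppose now that $q>0$. We first bound a low moment of $b$. Let $\kappa:=2/(1+q)$ and $s:=\kappa q\in(0,2)$, so that $s/(2-s)=q$. By H\"older's inequality,
\[
\int\Gamma(\dd z,\dd z')|a(z)-b(z')|^s\le J_{V,W}(a,b)^{s/2}\{\gamma(V^{-q})+\gamma(W^{-q})\}^{1-s/2}\le C.
\]
The integrand on the left is at least $[a(z)^{s/2}-b(z')^{s/2}]^2$, so (\ref{eq:gap}) gives $\var_\gamma(b^{s/2})\le C$. By (\ref{eq:mass}), $\var_\gamma(b^{s/2})\ge c\,\gamma(b^{s/2})^2$. Hence $\gamma(b^s)\le C$.

Next let $g:=h\wedge b^{-\kappa}$, with $0^{-\kappa}:=\infty$, and $\varphi:=Kg$. Then $\gamma(g^{-q})\le\gamma(h^{-q})+\gamma(b^s)\le C$. Lemma~\ref{lem:gauss} with $\ell=q$ yields
\begin{equation}\label{eq:phi}
\|1/\varphi\|_{m_q}\le C,\qquad\gamma(V(1\vee V)/\varphi)\le C.
\end{equation}
Where $a(z)>0$, split the integral defining $\varphi(z)$ according to whether $b(z')\le a(z)/2$. This gives
\[
\varphi\le4e/a^2+(2/a)^\kappa.
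\]
Let $E:=\{a>0,\ \varphi\ge2(2/a)^\kappa\}$. On $E$ we have $a^2\varphi\le8e$, so $\gamma(\one_EVa)\le C$ by (\ref{eq:cs}) and (\ref{eq:phi}).

Outside $E$ we have $a\le2(2/\varphi)^{(1+q)/2}$. Since $q<m_q$ and $(p,q)$ is admissible,
\[
\frac1p+\frac{1+q}{2m_q}\le\frac1p+\frac1{2m_q}+\frac12\le1.
\]
H\"older's inequality and (\ref{eq:phi}) now give $\gamma(V\varphi^{-(1+q)/2})\le\|V\|_p\|1/\varphi\|_{m_q}^{(1+q)/2}\le C$, which bounds the rest of $\gamma(Va)$.
\end{proof}

\begin{lem}\label{lem:med}
Let $a,b$ be bounded, and let $\beta$ be a median of $b$ under the measure $W\gamma$. Then
\[
\gamma(V|a-\beta|)^2\le CJ_{V,W}(a,b)\qquad\text{and}\qquad[\gamma(Va)-\gamma(Wb)]^2\le CJ_{V,W}(a,b).
\]
\end{lem}

\begin{proof}
Composing $a$ and $b$ with the same $1$-Lipschitz map does not increase $J_{V,W}$. The first inequality follows by applying Lemma~\ref{lem:one} to the pairs $((a-\beta)_+,(b-\beta)_+)$ and $((\beta-a)_+,(\beta-b)_+)$.

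Let $\alpha$ be a median of $a$ under $V\gamma$. Since $J_{V,W}(a,b)=J_{W,V}(b,a)$, the same bound holds for $\gamma(W|b-\alpha|)^2$. Moreover $|a-\beta|\ge|\alpha-\beta|$ on a set of $V\gamma$-measure at least $1/2$, so $|\alpha-\beta|\le2\gamma(V|a-\beta|)$. Therefore
\[
|\gamma(Va)-\gamma(Wb)|\le3\gamma(V|a-\beta|)+\gamma(W|b-\alpha|)\le CJ_{V,W}(a,b)^{1/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
Lemma~\ref{lem:med} with $(V,W)=(W_x,W_y)$ verifies (\ref{eq:edge}), so the first part follows from Lemma~\ref{lem:comp}.

For the second, let $\mathsf X=\{-1,1\}$, $\bar\pi(\{1\})=1/3$ and $\bar Q(x,\{-x\})=1$. The marginal chain is irreducible and aperiodic, hence uniformly ergodic, and $\bar r(1,-1)=2$. If $q>0$, choose $\ell>q$ with $2/p+1/m_\ell>1$. Define $W_x(z):=w(xz)$, where $\gamma(w)=1$ and
\[
w(z)\propto\begin{cases}z^{-1}e^{z^2/(2p)},&z\ge1,\\ w_\ell(z),&z<1,\ q>0,\\ 0,&z<1,\ q=0.\end{cases}
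\]
The two noise variables have the same law, and $M_{p,q}<\infty$.

We have $\varrho(1,z)\le2Kw(-z)/w(z)$. For $z\ge1$, the contribution of $[1,\infty)$ to $Kw(-z)$ is at most
\[
C\int_1^\infty\exp\Big\{\frac{y^2}{2p}-\frac{(y+\theta z)^2}{2\sigma^2}\Big\}\dd y\le C\exp\Big\{-\frac{z^2}{2m_0}-\frac{\theta z}{\sigma^2}\Big\}.
\]
If $q=0$ there is no other contribution, and $2/p+1/m_0\ge1$, so
\[
\tau(1)\ge c\int_1^\infty z^{-2}\exp\Big\{\Big(\frac2p+\frac1{m_0}-1\Big)\frac{z^2}2+\frac{\theta z}{\sigma^2}\Big\}\dd z=\infty.
\]
If $q>0$, then (\ref{eq:wl}) and $m_0<m_\ell$ give $Kw(-z)\le Ce^{-z^2/(2m_\ell)}$, so
\[
\tau(1)\ge c\int_1^\infty z^{-2}\exp\Big\{\Big(\frac2p+\frac1{m_\ell}-1\Big)\frac{z^2}2\Big\}\dd z=\infty.
\]
Every non-zero $f\in L_0^2(\bar\pi)$ has $f(1)\ne0$, and Lemma~\ref{lem:comp} gives $\var(f,P)=\infty$.
\end{proof}

\begin{example}
With the same marginal chain, let $W_x(z)=2\cdot\one_{\{xz>0\}}$, so the noise is $0$ or $2$ with equal probability. For $z>0$ the Gaussian tail bound gives $\varrho(1,z)\le e^{-\theta^2z^2/(2\sigma^2)}$. Hence $\tau(1)=\infty$ when $\theta^2\ge1/2$. Together with Theorem~\ref{thm:gen}, this shows that a non-zero $f\in L_0^2(\bar\pi)$ has finite asymptotic variance if and only if $\theta<1/\sqrt2$.

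Replacing $W_{-1}$ by $W_1$ leaves the laws of the noise unchanged. By Proposition~\ref{prop:H} and Theorem~\ref{thm:common}, it makes the asymptotic variance finite for every $\theta$. So for correlated chains, the laws of the noise do not determine which averages have finite asymptotic variance.
\end{example}

\begin{rem}
When $2/p+1/m_q>1$, the guarantee fails even if the marginal chain is an i.i.d.\ sequence. Choose $\ell>q$ with $2/p+1/m_\ell>1$. Let $\mathsf X=\{1,2,\dots\}$, $\bar Q(x,\cdot)=\bar\pi$ and
\[
W_n(z)\propto w_\ell(z)+z^{-1}e^{z^2/(2p)}\one_{[1,n]}(z).
\]
The normalizing constants are bounded above and away from zero, so $M_{p,q}<\infty$. Each $W_n/w_\ell$ is bounded, so there is a fully supported $\bar\pi$ with $\sum_n\bar\pi(\{n\})W_n\le Cw_\ell$. Then $\tau(n)\ge c\,\gamma(W_n^2/Kw_\ell)\to\infty$ by (\ref{eq:wl}). Hence some $f\in L^2(\bar\pi)$ has $\sum_{n\ge2}\bar\pi(\{n\})f(n)^2\tau(n)=\infty$. After centring it by changing $f(1)$, we have $\var(f,P)=\infty$.
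\end{rem}

\section{On independent proposals}

The exponent $2$ also appears in the result of \citet[Theorem~2]{DL} on independence samplers. For target $W\gamma$ and proposal $\gamma$, their theorem implies that all bounded functions have finite asymptotic variance exactly when $\|W\|_2<\infty$. Replacing the proposal by $K$ gives the preconditioned Crank--Nicolson sampler, to which our inequalities also apply.

\begin{cor}
Let $\gamma(W)=1$, and let $\Pi$ be the Metropolis--Hastings kernel with target $W\gamma$ and proposal $K$. If $(p,q)$ is admissible and $M_{p,q}<\infty$, then $v(f,\Pi)\le C\sup f^2$ for all bounded $f\in L_0^2(W\gamma)$, where $C$ depends only on $\theta,p,q$ and $M_{p,q}$. If all such $f$ have finite asymptotic variance, then $\|W\|_{p_*}<\infty$.
\end{cor}

\begin{proof}
We have $2\mathcal E_\Pi(g)=J_{W,W}(g,g)$. If $\beta$ is a median of $g$ under $W\gamma$, Lemma~\ref{lem:med} gives
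\[
\gamma(Wfg)=\gamma(Wf(g-\beta))\le C\,\mathcal E_\Pi(g)^{1/2}\sup|f|.
\]
The first claim follows from (\ref{eq:var}). For the second, $\Pi$ is the kernel $P$ for a one-point $\mathsf X$. Apply the first part of Lemma~\ref{lem:comp} to a non-trivial centred indicator function, and then use (\ref{eq:H}).
\end{proof}

Occasional independent proposals for $z$ remove the failures found in Section~4. Let $P_0$ be the pseudo-marginal kernel in which $z'$ is drawn from $\gamma$. For $\delta\in(0,1)$, let $P':=\delta P_0+(1-\delta)P$, which is the mixture considered by \citet{DLKS}. Since $\mathcal E_{P'}=\delta\mathcal E_{P_0}+(1-\delta)\mathcal E_P$, formula (\ref{eq:var}) gives
\[
v(f,P')\le\frac{v(f,P_0)}\delta\wedge\frac{v(f,P)}{1-\delta}.
\]
Thus $P'$ satisfies the second-moment theorem of \citet{DL} for every $\theta$, and it loses at most a factor $1/(1-\delta)$ in $v$ against $P$. Theorems~\ref{thm:common} and~\ref{thm:gen} show that the first of these properties fails at $\delta=0$.

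\end{document}
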